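# How many running sums does a multiclass bandit learner need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Confidit algorithm of Crammer and Gentile keeps one vector and one matrix per class. Without its projection step these are running sums, and the version used in their main experiments retains only the diagonals of the matrices. We determine exactly how many running sums are needed in their label model, with $K$ classes, instances in $\mathbb R^d$ chosen by an adaptive adversary, and class vectors that sum to zero. The summand may be any fixed function of the instance, the prediction and the feedback that is continuously differentiable on some open set of instances. The prediction rule is arbitrary, and per-class counts of correct and wrong predictions are free. Let $q=d(d+1)/2$, $m_1=(K-1)(q+d-1)$ and $m_2=m_1+q-1$. For fixed $d\ge2$ and $K\ge3$, the best regret attainable with $m$ sums is, up to logarithmic factors, $T$ if $m<m_1$, $T^{2/3}$ if $m_1\le m<m_2$, and $\sqrt T$ if $m\ge m_2$. For $K=2$ the rate drops from $T$ to $\sqrt T$ at $m_1$.

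**Keywords** Online learning · Bandit feedback · Sufficient statistics · Lower bounds

## 1 Introduction

Think of a help desk that sends each request to one of $K$ teams, and is told only whether the team was the right one. Rather than storing past requests, it maintains a few totals, to which every interaction contributes one term. Totals are cheap to update, and those collected at different sites can be merged by addition. How many does the desk need in order to learn?

Crammer and Gentile (2013) studied this kind of feedback when the class probabilities are linear in an adversarially chosen instance. Their algorithm, Confidit, has regret $\mathcal O(\sqrt T\log T)$. Its projection-free form stores only totals, namely a vector and a correlation matrix for each class. Full matrices were too expensive for their data, so their real-world experiments use the diagonals, a variant that their analysis does not cover.

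We ask how much of this state can be discarded. We let the designer replace the correlation matrices by other running sums, and the upper confidence bounds by any other prediction rule. Very little can be saved, and the amount can be computed exactly.

**Related work** Learners based on running sums include the usual least-squares bandit algorithms (Abbasi-Yadkori et al. 2011). Additivity is what their private and distributed versions exploit (Shariff and Sheffet 2018; Wang et al. 2020). The closest framework is that of Foster et al. (2018), who show how to derive online algorithms that store only given additive statistics. We prove lower bounds over all choices of the statistics. The Darmois–Koopman–Pitman theorem (Koopman 1936) is a classical relative. It also needs a smoothness assumption, but it concerns statistics that preserve the whole likelihood.

Quadratic memory lower bounds, measured in bits, are known for fitting linear predictors to worst-case streams (Clarkson and Woodruff 2009; Dagan et al. 2019) and for high-accuracy regression from few samples (Sharan et al. 2019). They do not apply to real-valued registers, and they do not rule out sublinear regret with a small state. In fact, gradient descent combined with the reduction of Foster and Rakhlin (2020) has regret $\mathcal O(T^{3/4})$ in our setting and stores $\mathcal O(dK)$ numbers, which are not running sums. Recent regret lower bounds for bandit classification (Erez et al. 2024) and for adaptive action sets (Jin 2026) place no restriction on the learner's state.

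The exponents $1$, $2/3$ and $1/2$ also occur in the classification of partial monitoring games (Bartók et al. 2014). Our middle regime has the same cause as theirs: comparing two good actions requires playing a bad one. There, however, the learner remembers everything it has observed.

**Our results** Set
$$q=\frac{d(d+1)}2,\qquad m_1=(K-1)(q+d-1),\qquad m_2=m_1+q-1. \tag{1}$$
In the setting of Sect. 2, for fixed $d\ge2$ and $K\ge3$, we prove the following.

| Number of sums | Every choice of sums | A suitable choice of sums |
|---|---|---|
| $m<m_1$ | $\Omega(T/\log T)$ | at most $T$ |
| $m_1\le m<m_2$ | $\Omega(T^{2/3}/\log T)$ | $\mathcal O((T\log T)^{2/3})$ |
| $m\ge m_2$ | $\Omega(\sqrt T)$ (standard) | $\mathcal O(\sqrt T\log T)$ |

Apart from counts, Confidit stores $m_2+d$ numbers. Hence exactly $d$ of them can be saved without changing the exponent of the regret. The diagonal statistics lie in the first row as soon as $d\ge6$, whatever rule is applied to them.

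The main difficulty is that the prediction rule is arbitrary. A learner may make occasional bad predictions on purpose, in order to write information into the low-order digits of its sums. Our adversary erases such information without knowing the rule.

## 2 Multiclass bandit learning with running sums

Write $[K]=\{1,\dots,K\}$. On round $t$ the learner sees a unit vector $x_t\in\mathbb R^d$, outputs $\hat y_t\in[K]$, and observes the bit $M_t$, which equals $1$ if $\hat y_t$ differs from the label $y_t$. The adversary may choose $x_t$ as a randomized function of the past.

In the model of Crammer and Gentile, label $i$ has probability $(\alpha+u_i^\top x)/(1+\alpha)$. We use their choice $\alpha=1/(K-1)$ with $\sum_iu_i=0$. After rescaling, it reads
$$p_i^\Theta(x)=\frac1K+\theta_i^\top x,\qquad \Theta\in H=\Big\{(v_1,\dots,v_K)\in(\mathbb R^d)^K:\sum_iv_i=0\Big\}. \tag{2}$$
We assume that $\Theta$ has Euclidean norm $|\Theta|\le1$, and that (2) is nonnegative on the instances presented. With $b(x)$ a Bayes optimal class, the regret is
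$$R_T=\sum_{t=1}^T(\theta_{b(x_t)}-\theta_{\hat y_t})^\top x_t .$$

A *statistic with $m$ sums* is a measurable map $\Phi(x,i,M)\in\mathbb R^m$. We require a nonempty open subset of the sphere on which all the maps $\Phi(\cdot,i,M)$ are continuously differentiable. The learner's state consists of
$$S_t=\sum_{s\le t}\Phi(x_s,\hat y_s,M_s), \tag{3}$$
together with $2K$ counters, which record how often each pair $(\hat y_s,M_s)$ has occurred.

A *rule* computes $\hat y_t$ as a measurable function of the current state, $x_t$, $t$, the horizon $T$, and a random seed. It reads the state with infinite precision, and its running time is unrestricted. We write $\mathcal R_T(\Phi)$ for the infimum over rules of the supremum of $\mathbb E R_T$ over models and adversaries.

The map $\Phi$ is fixed as $T$ grows. Without this restriction, one could quantize the instances finely and pack all the resulting counts into a single number. Updates that depend on the current state, such as gradient steps and the projection in Confidit, fall outside the definition.

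## 3 Two reduced algorithms

Both algorithms are standard least-squares constructions. Let
$$A_i=\sum_{s:\hat y_s=i}x_sx_s^\top,\qquad w_i=\sum_{s:\hat y_s=i}\Big(1-M_s-\frac1K\Big)x_s ,$$
the sums being over past rounds. The counters give the trace of $A_i$, so storing $A_i$ takes $q-1$ sums.

Put $\theta=(\theta_1,\dots,\theta_{K-1})$. Define $a(x,i)=e_i\otimes x$ for $i<K$, and $a(x,K)=-\mathbf 1\otimes x$. Then $\theta^\top a(x,i)=\theta_i^\top x$ for every class. Given a matrix $G$ and a vector $w$, define scores and widths by
$$\hat\Delta_i=w^\top G^{-1}a(x_t,i),\qquad \epsilon_i=\beta\sqrt{a(x_t,i)^\top G^{-1}a(x_t,i)},$$
where $\beta=\sqrt{(K-1)d\log(T(T+1))}+\sqrt K$.

**Algorithm 1** Use
$$G=KI+\sum_{i<K}e_ie_i^\top\otimes A_i+\mathbf 1\mathbf 1^\top\otimes A_K,\qquad w=(w_i-w_K)_{i<K},$$
and output a class maximizing $\hat\Delta_i+\epsilon_i$. This takes $K(q-1)+(K-1)d=m_2$ sums. When $K=2$ only $A_1+A_2$ is needed, and $m_1$ sums suffice.

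**Algorithm 2** Use the same $G$ and $w$ with $A_K$ and $w_K$ replaced by zero. If some $i<K$ has $\epsilon_i>\tau=T^{-1/3}\log^{2/3}T$, output such an $i$. Otherwise output a class in $[K]$ maximizing $\hat\Delta_i$. This takes $m_1$ sums. The algorithm learns about the last class only through the fact that the probabilities add up to one.

## 4 Regret analysis

Our main result is that neither count can be lowered.

**Theorem 1** *Let $d,K\ge2$, and let $\Phi$ be a statistic with $m$ sums. There is $c>0$, depending on $\Phi$, such that the following hold for all sufficiently large $T$.*

1. *If $m<m_1$, then $\mathcal R_T(\Phi)\ge cT/\log T$.*
2. *If $K\ge3$ and $m<m_2$, then $\mathcal R_T(\Phi)\ge cT^{2/3}/\log T$.*

**Theorem 2** *For fixed $d$ and $K$, Algorithm 1 has expected regret $\mathcal O(\sqrt T\log T)$, and Algorithm 2 has expected regret $\mathcal O((T\log T)^{2/3})$.*

The bound $\Omega(\sqrt T)$ in the table holds for all learners, by the usual two-point argument on a single repeated instance.

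### 4.1 Low-noise instances

Under a hard margin, Confidit has regret $\mathcal O(\log^2T)$ (Crammer and Gentile 2013, Corollary 1). Below $m_1$ sums, the existence of a margin does not help.

**Corollary 1** *If $m<m_1$, there are two models with associated adversaries and a constant $\Delta>0$, all depending only on $\Phi$, with the following properties. On every instance presented, the Bayes class leads all others in probability by at least $\Delta$. For every rule and every large $T$, one of the two adversaries forces expected regret at least $cT/\log T$.*

### 4.2 Diagonal matrices

The version of Confidit used in the real-world experiments (version 5 in Table 2 of that paper, run with deterministic updates) is a rule applied to $2dK$ polynomial running sums.

**Corollary 2** *For $d\ge6$, every rule based on these sums has worst-case expected regret $\Omega(T/\log T)$ under model (2). For $d\ge8$, the same holds under the original model with any $\alpha\in(-1,1]$.*

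In particular, no schedule of confidence widths and no added randomization gives this version a regret exponent below one.

## 5 Proofs

The proof of Theorem 1 has an algebraic part and a probabilistic part. We first consider the combinations of the sums whose increments have mean zero for every instance and prediction. These are unbiased estimating equations in the sense of Godambe (1960). If they detect every change of the model, there must be many sums (Lemmas 1–3).

Otherwise there are two models under which correct play produces similarly distributed sums (Lemmas 4–6). We then show that a learner with small regret cannot move these distributions by much (Lemma 7).

From now on we append the counters to $\Phi$, so that $\Phi$ takes values in $\mathbb R^{m+2K}$ and $S_t$ is the whole state.

### 5.1 A reference model

Let $\mathcal F$ be the finite-dimensional space spanned by the constant function, the coordinates of all $\Phi(\cdot,i,M)$, and the products of these with the coordinates of $x$. Among the nonempty open sets on which $\Phi$ is continuously differentiable, choose one on which the restriction of $\mathcal F$ has least dimension. Let $O$ be a small open spherical cap whose closure lies in this set. Then $\Phi$ is bounded on $O$, and by minimality,
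$$\text{a member of $\mathcal F$ that vanishes on a nonempty open subset of $O$ vanishes on $O$.} \tag{4}$$
We rotate coordinates so that $O$ is centered at $e_1$, and take $O$ small enough that the first coordinate is positive on it.

Call $\Theta\in H$ *admissible* if the following hold:

- $|\Theta|<1/(2K)$, and the $\theta_i$ are nonzero and distinct.
- Each class is the only Bayes class at some point of $O$.
- For each $i<K$, there is a point of $O$ whose Bayes classes are exactly $i$ and $i+1$.

These conditions are open, since $(\theta_i-\theta_{i+1})^\top x$ changes sign at a tie. To satisfy them, take small numbers $a_1<\dots<a_K$ and the vectors $(-a_i^2,2a_i,0,\dots,0)$. At an instance proportional to $(1,a,0,\dots,0)$, the best classes are those with $a_i$ nearest to $a$. Now subtract the mean of these vectors, scale them down, and perturb them slightly.

Define the mean increment
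$$\phi_\Theta(x,i)=p_i^\Theta(x)\Phi(x,i,0)+(1-p_i^\Theta(x))\Phi(x,i,1).$$
For nonempty $J\subseteq[K]$, let $L_J(\Theta)$ be the span of the differences between values of $\phi_\Theta$ on $O\times J$. Each $\dim L_J(\Theta)$ is lower semicontinuous in $\Theta$. We fix an admissible $\Theta$ maximizing $\sum_J\dim L_J(\Theta)$. All these dimensions are then constant near $\Theta$.

We also fix closed caps $O_i\subset O$, with nonempty interior, on which $i$ is the only Bayes class. A *design on $J$* is a probability measure on $\bigcup_{i\in J}O_i$ with a continuous, strictly positive density.

Let $W$ be the space of functions $f=a_0+a^\top\Phi$ on $O\times[K]\times\{0,1\}$. For such an $f$, define two $K$-tuples of functions on $O$:
$$(\mathcal E_\Theta f)_i=a_0+a^\top\phi_\Theta(\cdot,i),\qquad \psi_i^f=f(\cdot,i,0)-f(\cdot,i,1).$$
Let $Y$ be the image of $\mathcal E_\Theta$, and let $\Psi=\{\psi^f:\mathcal E_\Theta f=0\}$. Write $\Psi_J$ for the projection of $\Psi$ onto the components in $J$. Put $n_J=\dim\Psi_J$ and $n_i=n_{\{i\}}$.

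**Lemma 1** *We have $m+2K\ge n_{[K]}+\dim Y$. The space $Y$ contains $(\psi_i\,v_i^\top x)_{i\in[K]}$ for all $\psi\in\Psi$ and $V\in H$. It also contains every tuple whose $i$-th component lies in $\mathrm{span}\{1,\theta_i^\top x\}$ for each $i$.*

*Proof* A function $f$ is determined by $\mathcal E_\Theta f$ and $\psi^f$. Hence the kernel of $\mathcal E_\Theta$ has dimension $n_{[K]}$, and the inequality follows from $\dim W\le m+2K$. The last claim follows by applying $\mathcal E_\Theta$ to the counters.

For the remaining claim, observe that
$$\mathcal E_{\Theta+sV}f=\mathcal E_\Theta f+s\,(\psi_i^f\,v_i^\top x)_i .$$
The rank of this map is $1+\dim L_{[K]}(\Theta+sV)$, which is constant for small $s$. Suppose that $\mathcal E_\Theta f=0$ and $(\psi_i^fv_i^\top x)_i\notin Y$. Choose $f_1,\dots,f_r$ whose images form a basis of $Y$. For small $s\ne0$, the images of $f_1,\dots,f_r,f/s$ under $\mathcal E_{\Theta+sV}$ are independent, a contradiction. □

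Let $I$ be either $[K]$ or a pair $\{i,i+1\}$. For a design $\mu$ on $I$ and $V\in H$, define a linear functional on $\Psi$ by
$$\Lambda_{\mu,V}(\psi)=\sum_{i\in I}\int_{O_i}\psi_i(x)\,v_i^\top x\,d\mu(x).$$
We call $I$ *blind* if $\Lambda_{\mu,V}=0$ for some design $\mu$ on $I$ and some $V\in H$ with $(v_i)_{i\in I}\ne0$.

### 5.2 Counting the sums

For $1\le n\le2d-1$, let $g(n)$ be the sum of the first $n$ terms of the list
$$d,\ d-1,\ \dots,\ 1,\ d-1,\ \dots,\ 1 .$$
Put $\bar g(0)=2$, and $\bar g(n)=g(\min\{n,2d-1\})+1$ for $n\ge1$. Thus $\bar g$ is nondecreasing and $\bar g(d)=q+1$.

We use the following theorem of Macaulay (1927); see also Herzog and Hibi (2011, Chap. 6). Among sets of $n$ monomials of a given degree in $d$ variables, the initial lexicographic segment has the fewest multiples of the next degree. In that segment, a monomial whose last variable has index $j$ contributes $d-j+1$ new multiples. So for degree at least two and $n\le2d-1$, the minimum is $g(n)$.

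**Lemma 2** *Let $P$ be an $n$-dimensional space of continuous functions on $O$, and let $u\ne0$. The functions $\psi\,v^\top x$, for $\psi\in P$ and $v\in\mathbb R^d$, together with $1$ and $u^\top x$, span a space of dimension at least $\bar g(n)$.*

*Proof* The case $n=0$ is clear. Passing to a subspace, assume $1\le n\le2d-1$. Parametrize $O$ by $x=(1,z)/\sqrt{1+|z|^2}$, with $z$ in an open subset of $\mathbb R^{d-1}$. Up to a common nonvanishing factor, the products span
$$P'=P+z_1P+\dots+z_{d-1}P .$$

Continuous functions on $O$ form a torsion-free module over $\mathbb R[z]$. Let $\psi_1,\dots,\psi_r\in P$ be a maximal family that is independent over $\mathbb R[z]$. Express the elements of $P$ in this basis over $\mathbb R(z)$, and clear denominators. This embeds the module generated by $P$ into $\mathbb R[z]^r$, with $\psi_l$ supported on position $l$.

Fix a monomial order on $\mathbb R[z]^r$. The elements of $P$ have exactly $n$ distinct leading monomials, of which $k_l\ge1$ lie in position $l$. Their products with $1,z_1,\dots,z_{d-1}$ are leading monomials of elements of $P'$. Homogenizing and applying Macaulay's theorem in each position gives
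$$\dim P'\ge\sum_{l=1}^rg(k_l).$$

If $1\le a\le b$ and $a+b\le2d-1$, then $a\le d-1$. So $g(a+b)-g(b)$ is a sum of $a$ distinct integers from $\{1,\dots,d-1\}$, and is smaller than $g(a)$. Therefore $r\ge2$ implies $\dim P'\ge g(n)+1$.

If $r=1$, the ratio of any two nonzero members of the span of the products is a rational function of $z$. The ratio of $u^\top x$ to $1$ is not, because $1+|z|^2$ is not a square in $\mathbb R(z)$. Hence one of these two functions lies outside that span, and again we get $g(n)+1$. □

**Lemma 3** *If $m<m_1$, then $[K]$ is blind. If $K\ge3$ and $m<m_2$, then $[K]$ or some pair $\{i,i+1\}$ is blind.*

*Proof* Let $J=\{j_1,\dots,j_r\}$, in any order, and set $n'_l=n_{\{j_1,\dots,j_l\}}-n_{\{j_1,\dots,j_{l-1}\}}$. We first show that
$$\dim Y\ \ge\ \sum_{j\notin J}\bar g(n_j)+\begin{cases}2,&r=1,\\ \sum_{l=1}^r\bar g(n'_l),&r\ge2.\end{cases} \tag{5}$$

Project $Y$ onto the components outside $J$. For each $j\notin J$, apply Lemma 1 with $V$ supported on $\{j,j_1\}$, and then Lemma 2. The image contains a space of dimension $\bar g(n_j)$ supported on component $j$. This gives the first sum.

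The kernel of the projection has dimension at least two, by the last claim of Lemma 1. If $r\ge2$, filter this kernel by the vanishing of components $j_1,\dots,j_{l-1}$. The members of $\Psi$ that vanish on these components have an $n'_l$-dimensional space of $j_l$-th components. Multiply them by those $V\in H$ that are supported on $J$, for which $v_{j_l}$ is arbitrary. By Lemmas 1 and 2, the $l$-th quotient has dimension at least $\bar g(n'_l)$. This proves (5).

*Suppose that $[K]$ is not blind.* For any design, $V\mapsto\Lambda_{\mu,V}$ is injective on $H$. If $V$ is supported on $J$, the functional factors through $\Psi_J$. Hence
$$n_J\ge(|J|-1)d\quad\text{for every nonempty }J. \tag{6}$$
We claim that $\dim Y\ge(K-1)(q+1)+2$. If at most one class has $n_j<d$, this is (5) with $r=1$.

Otherwise, let $J$ consist of the $r\ge2$ classes with $n_j<d$. Then every $n'_l<d$. For $0\le n<d$ we have $\bar g(n)>n(d+1)/2+1$, so (6) gives
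$$\sum_l\bar g(n'_l)>(r-1)q+r .$$
The left side is an integer, and so is at least $(r-1)(q+1)+2$. The claim follows from (5). Lemma 1 now yields
$$m\ge(K-1)d+(K-1)(q+1)+2-2K=m_1 .$$

*Suppose in addition that $K\ge3$ and that no consecutive pair is blind.* The restriction of $V\in H$ to a pair is unconstrained. The injectivity argument therefore gives $n_j\ge d$ for all $j$, and $n_{\{i,i+1\}}\ge2d$.

Let $j_1$ minimize $n_j$, write $n_{j_1}=d+e$, and let $j_2$ be adjacent to $j_1$. By (5),
$$\dim Y\ge(K-1)\,\bar g(d+e)+\bar g(\max\{d-e,0\}).$$
If $e<d$, then $\bar g(d+e)\ge q+1+\binom{e+1}2$ and $\bar g(d-e)=q+1-\binom{e+1}2$. If $e\ge d$, then $\bar g(d+e)=q+1+\binom d2$, and $(K-1)\binom d2+2\ge q+1$. In both cases $\dim Y\ge K(q+1)$. Hence
$$m\ge(K-1)d+K(q+1)-2K=m_2 .\qquad\square$$

The next lemma ensures that an undetected change of model can be made to move a decision boundary.

**Lemma 4** *If $I$ is blind, then $\mu$ and $V$ can be chosen so that $v_j-v_{j^*}$ is not a multiple of $\theta_j-\theta_{j^*}$, for two consecutive classes $j,j^*\in I$.*

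*Proof* Start from any witness $(\mu,V)$, and let $J=\{i\in I:v_i\ne0\}$. Consider the linear map $\sigma\mapsto\Lambda_{\sigma,V}$ from signed measures with continuous densities on $\bigcup_{i\in J}O_i$ to the dual of $\Psi_J$. It is onto. Indeed, if $\psi_iv_i^\top x$ vanishes on $O_i$ for $i\in J$, then $\psi_i=0$ by (4).

Restrict the map to a finite-dimensional space on which it is bijective. It stays bijective when $V$ is replaced by a nearby $V'$ that vanishes on $I\setminus J$. Solving $\Lambda_{\sigma,V'}=-\Lambda_{\mu,V'}$ gives a small $\sigma$. After normalization, $\mu+\sigma$ is a design that makes $V'$ a witness.

Pick $j\in J$ and an adjacent class $j^*\in I$. Since $V\in H$, there is $j'\ne j$ with $v_{j'}\ne0$. Obtain $V'$ by adding $\varepsilon u$ to $v_j$ and subtracting it from $v_{j'}$, where $u$ is not a multiple of $\theta_j-\theta_{j^*}$. The conclusion holds for all small $\varepsilon$, with at most one exception. □

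### 5.3 Smoothing

The state has both real and integer directions. Fix a point $x^i$ in the interior of each $O_i$. For nonempty $J\subseteq[K]$, let $E_J$ be the span of the vectors $\Phi(x,i,M)-\Phi(x^i,i,M)$, with $x\in O$, $i\in J$ and $M\in\{0,1\}$. List the $2|J|$ vectors $\Phi(x^i,i,M)$ as $\gamma_0,\dots,\gamma_b$, and put
$$\Gamma_J=E_J+\sum_{l=1}^b\mathbb Z(\gamma_l-\gamma_0).$$
Because of the counters, the $\gamma_l-\gamma_0$ are independent modulo $E_J$. So $\Gamma_J$ is a linear copy of $\mathbb R^a\times\mathbb Z^b$, where $a=\dim E_J$. All increments with instance in $O$ and prediction in $J$ lie in one coset of $\Gamma_J$. For every model, $L_J$ lies in the span of $\Gamma_J$.

We write $\|\cdot\|$ for the total variation norm of a signed measure, and $*$ for convolution. A signed measure is *balanced* if its total mass and first moment vanish. We repeatedly use the fact that a binomial variable $N$ with parameters $n,p$ satisfies
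$$\mathbb E\frac1{N+1}\le\frac1{(n+1)p}. \tag{7}$$

**Lemma 5** *Let $\pi$ be the law of $\Phi(x,b(x),M)$, where $x$ follows a design on $J$ and $M$ is an independent fair bit. For all $n\ge0$:*

1. *$\|(\delta_v-\delta_0)*\pi^{*n}\|\le C(1+|v|)/\sqrt{n+1}$ for $v\in\Gamma_J$.*
2. *$\|\sigma*\pi^{*n}\|\le C\|\sigma\|/(n+1)$ if $\sigma$ is balanced and is carried by a bounded subset of one coset of $\Gamma_J$.*

*The constant depends only on $\pi$ and, in part 2, on a bound on the diameter of the subset.*

*Proof* The derivatives of $\Phi(\cdot,i,M)$ at interior points of $O_i$, for $i\in J$, span $E_J$. Indeed, a linear functional that annihilates them is constant along each $\Phi(\cdot,i,M)$ on $O_i$, and hence on $O$ by (4).

Choose $a$ such derivatives forming a basis. As a function of the instances, the sum of the corresponding $a$ increments is a $C^1$ submersion into a coset of $E_J$. So $\pi^{*a}$ dominates a multiple of Lebesgue measure on a ball in that coset.

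Add $b$ further increments, the $l$-th of which is very close to either $\gamma_0$ or $\gamma_l$. We find that $\pi^{*(a+b)}$ dominates a positive multiple of a translate of a product measure $\omega$. Its integer coordinates are fair bits. Its real coordinates have a smooth, compactly supported density with finite Fisher information.

Let $\nabla_l$ be the derivative in a real coordinate, or the unit difference in an integer coordinate. Then
$$\|\nabla_l\omega^{*N}\|\le C/\sqrt N\qquad(N\ge1).$$
For an integer coordinate, the left side is twice the largest binomial probability. For a real coordinate, the score of a sum is the conditional expectation of the average of the $N$ individual scores, and Cauchy–Schwarz applies. Splitting the convolution into two halves gives $\|\nabla_l\nabla_{l'}\omega^{*N}\|\le C/N$ for $N\ge2$.

The first estimate proves part 1 for $\omega^{*N}$. For part 2, translate $\sigma$ so that it is carried by a bounded part of $\Gamma_J$ around the origin. Apply Taylor's formula in the real coordinates and Newton's difference formula in the integer ones. The terms of order zero and one integrate to zero against $\sigma$, and the remainder has norm at most $C\|\sigma\|/N$. For $N\le1$ both parts are trivial.

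Finally, $\pi^{*n}$ is a mixture of convolutions of $\omega^{*N}$ with probability measures. Here $N$ is binomial, with $\lfloor n/(a+b)\rfloor$ trials and a fixed success probability. Now use (7). □

### 5.4 Two models and their adversaries

Let $I$ be blind, with $\mu,V,j,j^*$ as in Lemma 4. If $I=[K]$, put $\nu=\mu$. Otherwise let $\nu$ be any design on $[K]$. We use small parameters $\eta$ and $\Delta\le\eta/2$, and set
$$\lambda=\Delta/\eta,\qquad\Theta^0=\Theta,\qquad\Theta^1=\Theta+\Delta V .$$
Write $\phi_k$, $b_k$ and $L_J^k$ for the objects associated with $\Theta^k$. For small $\Delta$, both models are admissible. On each $O_i$, both have Bayes class $b(x)=i$, with a gap bounded below by a constant.

**A disputed instance** Let $x^*\in O$ have Bayes classes exactly $j$ and $j^*$ under $\Theta$. The nearby points with this property span the hyperplane orthogonal to $\theta_j-\theta_{j^*}$. By Lemma 4 we may therefore assume that $(v_j-v_{j^*})^\top x^*\ne0$. Rescale $V$ so that this number is $-3$.

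Choose $x_\Delta\in O$ within $\mathcal O(\Delta)$ of $x^*$ with $(\theta_j-\theta_{j^*})^\top x_\Delta=\Delta$. For small $\Delta$, its Bayes class is $j$ under $\Theta^0$ and $j^*$ under $\Theta^1$, with gap at least $\Delta$ in both. All other classes trail by a constant.

**Shifting the mean** Let $(\xi,J)$ be $(\mu,I)$ or $(\nu,[K])$. We claim that for every $v\in L_J^k$ there is a continuous function $f$, depending linearly on $v$, such that
$$\int f\,d\xi=0,\qquad\int f(x)\phi_k(x,b(x))\,d\xi=v,\qquad\sup|f|\le C|v|, \tag{8}$$
with $C$ independent of small $\Delta$.

For $k=0$, the vectors obtained from mean-zero functions $f$ form a subspace of $L_J^0$. If $a$ is orthogonal to this subspace, then $a^\top\phi_0(x,b(x))$ is constant on the support of $\xi$. By (4), $a^\top\phi_0$ is then constant on $O\times J$. So the subspace is all of $L_J^0$. Fix finitely many $f$ that produce a basis. Since $\dim L_J^1=\dim L_J^0$, the same functions produce a nearby basis of $L_J^1$. This proves (8).

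Define $h$ and $h'$, which do not depend on $\Delta$, by
$$\int(\phi_1-\phi_0)(x,b(x))\,d\mu=\Delta h,\qquad\int(\phi_1-\phi_0)(x,b(x))\,d\nu=\Delta h' .$$
Blindness implies that $h\in L^0_{[K]}$. Indeed, if $a\perp L^0_{[K]}$, then $f=a_0+a^\top\Phi$ is in the kernel of $\mathcal E_\Theta$ for some $a_0$, and $a^\top h=\Lambda_{\mu,V}(\psi^f)=0$.

**The adversary for model $k$** Each round is independently *rare* with probability $\lambda$, and *frequent* otherwise. The two kinds of round have target means
$$z_k^{\rm f}=\int\phi_k(x,b(x))\,d\mu,\qquad z_k^{\rm r}=\int\phi_k(x,b(x))\,d\nu+(1-k)\eta h .$$
The adversary maintains two *debts*, $D^{\rm f}\in L_I^k$ and $D^{\rm r}\in L_{[K]}^k$, both initially zero. A round of kind $\mathrm x\in\{\mathrm f,\mathrm r\}$ proceeds as follows.

1. Let $\rho$ be $D^{\rm x}$, shortened to length $\eta$ if it is longer. Subtract $\rho$ from $D^{\rm x}$.
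2. Draw an instance so that $\mathbb E\,\phi_k(x,b_k(x))=z_k^{\rm x}-\rho$. The law used is $\eta\delta_{x_\Delta}+(1-\eta)(1+f)\mu$ on a frequent round, and $(1+f)\nu$ on a rare round, with $f$ given by (8).
3. If $\hat y\ne b_k(x)$, call the round a *deviation*. It is *cheap* if the round is frequent and $\hat y\in I$, and *costly* otherwise. Add $\phi_k(x,\hat y)-\phi_k(x,b_k(x))$ to $D^{\rm f}$ in the first case, and to $D^{\rm r}$ in the second.

The shift required in step 2 lies in $L_I^k$ on frequent rounds and in $L_{[K]}^k$ on rare rounds. Its length is $\mathcal O(\eta)$. We take $\eta\le1/2$ small enough that $\sup|f|\le1/2$, so these are probability laws.

Every deviation incurs regret at least $\Delta$. Every costly deviation incurs regret at least a positive constant. The adversary does not depend on the learner's rule.

Let $\kappa_k^{\rm x}$ be the law of the increment in a round of kind $\mathrm x$ with no debt and no deviation. Its mean is $z_k^{\rm x}$. Set $\kappa_k=(1-\lambda)\kappa_k^{\rm f}+\lambda\kappa_k^{\rm r}$. Since $\lambda\eta=\Delta$, the means of $\kappa_1$ and $\kappa_0$ differ by
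$$(1-\lambda)\Delta h+\lambda\Delta h'-\lambda\eta h=\lambda\Delta(h'-h). \tag{9}$$
This difference is zero when $I=[K]$.

Let $\pi^{\rm f}$ and $\pi^{\rm r}$ be the laws of Lemma 5 for $\mu$ and $\nu$. Both feedback values always have probability at least $1/(2K)$. Therefore
$$\kappa_k^{\rm x}\ge c_0\pi^{\rm x},\qquad c_0=1/(4K). \tag{10}$$

**Lemma 6** *With $C$ independent of $\eta$, $\Delta$ and $t\ge1$,*
$$\|\kappa_0^{*t}-\kappa_1^{*t}\|\le C\Big(\sqrt\eta+\frac1{\sqrt{\lambda t}}+\Delta\sqrt{\lambda t}\,|h'-h|\Big).$$

*Proof* The instance laws are within $C\eta$ of $\mu$ or $\nu$. On the caps $O_i$, the Bayes classes agree and the feedback probabilities differ by $\mathcal O(\Delta)$. Hence $\|\kappa_0^{\rm x}-\kappa_1^{\rm x}\|\le C\eta$.

Couple the two sums round by round, using the same kind of round in both. With probability $c_0$, use a common draw from $\pi^{\rm x}$, as (10) permits. Otherwise couple the remaining laws optimally. Let $N^{\rm x}$ be the number of common draws of kind $\mathrm x$.

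The difference accumulated on frequent rounds lies in $\Gamma_I$ and has variance at most $C\eta t$. Subtract from it a deterministic point of $\Gamma_I$ within constant distance of its mean, and call the result $v^{\rm f}$. Write the total difference as $v^{\rm f}+v^{\rm r}$, so that $v^{\rm r}\in\Gamma_{[K]}$. The variance of $v^{\rm r}$ is at most $C\eta\lambda t$, and its mean is controlled by (9). Thus
$$\mathbb E|v^{\rm f}|^2\le C(1+\eta t),\qquad\mathbb E|v^{\rm r}|^2\le C\big(1+\eta\lambda t+(\lambda\Delta t)^2|h'-h|^2\big).$$

Condition on everything except the values of the common draws. By part 1 of Lemma 5, the distance in question is at most
$$C\,\mathbb E\Big[\frac{1+|v^{\rm f}|}{\sqrt{N^{\rm f}+1}}+\frac{1+|v^{\rm r}|}{\sqrt{N^{\rm r}+1}}\Big].$$
Cauchy–Schwarz and (7) complete the proof. □

We now fix $\eta$ so that $C\sqrt\eta\le1/3$ in Lemma 6. From here on, constants may depend on $\eta$. They do not depend on $\Delta$, $T$ or the rule.

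**Lemma 7** *Fix a deterministic rule. Let $P_{k,t}$ be the law of $S_t$, and $\bar R_k$ the expected regret after $T\ge2$ rounds, under model $k$ and its adversary. Then*
$$\sum_{t=0}^{T-1}\|P_{k,t}-\kappa_k^{*t}\|\le\frac{C\bar R_k\log T}{\Delta}.$$

*Proof* We drop the index $k$. The expected numbers of cheap and costly deviations are at most $\bar R/\Delta$ and $C\bar R$, respectively.

Step 1 of a round of kind $\mathrm x$ lowers $\lceil|D^{\rm x}|/\eta\rceil$ by one, unless it is already zero. A deviation raises the corresponding quantity by at most a constant. Since the kind of a round is independent of the past,
$$\sum_{t<T}\mathbb P(D_t^{\rm f}\ne0)\le\frac{C\bar R}{\Delta},\qquad\sum_{t<T}\mathbb P(D_t^{\rm r}\ne0)\le\frac{C\bar R}{\lambda}\le\frac{C\bar R}{\Delta}. \tag{11}$$

We apply the replacement method of Lindeberg (1922) to the state minus the debts. To respect the integer directions, let $[D^{\rm f}]\in\Gamma_I$ and $[D^{\rm r}]\in\Gamma_{[K]}$ be obtained by rounding the integer coordinates of the debts randomly and without bias. The rounding error is bounded, zero is rounded to zero, and every rounding uses fresh randomness. Let $\Pi_s$ be the law of $S_s-[D_s^{\rm f}]-[D_s^{\rm r}]$ given the first $s$ rounds.

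Condition on the first $s-1$ rounds, and write $\mathbb P_s$ and $\mathbb E_s$ for the conditional probability and expectation. Consider
$$Z=\Phi(x_s,\hat y_s,M_s)-[D_s^{\rm f}]-[D_s^{\rm r}],\qquad Z^0=\zeta-[D_{s-1}^{\rm f}]-[D_{s-1}^{\rm r}],$$
where $\zeta\sim\kappa^{\rm x}$ on a round of kind $\mathrm x$. Define also an intermediate variable $Z'$. On a rare round it equals $Z^0$. On a frequent round it is the value that $Z$ would take if a prediction outside $I$ were replaced by $b(x_s)$.

Given the kind $\mathrm x$, all three variables have mean $z^{\rm x}-D_{s-1}^{\rm f}-D_{s-1}^{\rm r}$. This is because step 3 cancels the effect of a deviation on the mean, and step 2 cancels the repayment $\rho$. All three lie in one coset of $\Gamma_{[K]}$, within constant distance of $-D_{s-1}^{\rm f}-D_{s-1}^{\rm r}$.

Let $\sigma_s^{\rm r}$ be the law of $Z$ minus that of $Z'$. It is balanced. The two variables can be coupled to agree unless the round is a costly deviation, or is rare and starts with $D^{\rm r}\ne0$. Hence
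$$\|\sigma_s^{\rm r}\|\le2\,\mathbb P_s(\text{costly})+2\lambda\,\mathbb 1\{D_{s-1}^{\rm r}\ne0\}.$$

The laws of $Z'$ and $Z^0$ differ only on frequent rounds, where both variables subtract a rounding of the same debt $D_{s-1}^{\rm r}$. Their difference is therefore the convolution of the law of $-[D_{s-1}^{\rm r}]$ with a balanced measure $\sigma_s^{\rm f}$. This measure is carried by a set of bounded diameter in one coset of $\Gamma_I$, and
$$\|\sigma_s^{\rm f}\|\le2\,\mathbb P_s(\text{cheap})+2\,\mathbb 1\{D_{s-1}^{\rm f}\ne0\}.$$

By (10), $\kappa$ dominates both $c_0\pi^{\rm f}/2$ and $c_0\lambda\pi^{\rm r}$. Part 2 of Lemma 5 and (7) then give, for every $n\ge0$,
$$\big\|(\mathbb E_s\Pi_s-\Pi_{s-1}*\kappa)*\kappa^{*n}\big\|\le\frac C{n+1}\Big(\|\sigma_s^{\rm f}\|+\frac{\|\sigma_s^{\rm r}\|}\lambda\Big).$$
Since $\Pi_0=\delta_0$, telescoping yields
$$\|\mathbb E\Pi_t-\kappa^{*t}\|\le\sum_{s=1}^t\frac C{t-s+1}\,\mathbb E\Big(\|\sigma_s^{\rm f}\|+\frac{\|\sigma_s^{\rm r}\|}\lambda\Big).$$

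Sum this over $t<T$. The bounds on the numbers of deviations, together with (11), show that the total is at most $C\bar R\log T/\Delta$. Finally, $\Pi_t=\delta_{S_t}$ whenever both debts vanish. So (11) also gives $\sum_{t<T}\|P_t-\mathbb E\Pi_t\|\le C\bar R/\Delta$. □

### 5.5 Proof of Theorem 1 and the corollaries

Lemma 3 provides a blind set $I$, which we take to be $[K]$ when $m<m_1$.

- If $I=[K]$, then $h'=h$, and we let $\Delta$ be a small constant.
- Otherwise we let $\Delta=c_1T^{-1/3}$ for a small constant $c_1$, so that $\Delta\sqrt{\lambda T}=\sqrt{c_1^3/\eta}$.

In both cases $\lambda T\to\infty$. Lemma 6 gives $\|\kappa_0^{*t}-\kappa_1^{*t}\|\le1$ for $T/2\le t<T$ and all large $T$.

Fix a deterministic rule. On round $t+1$, each adversary presents $x_\Delta$ with probability $(1-\lambda)\eta\ge\eta/2$, independently of the past. The prediction on $x_\Delta$ is a function of $S_t$, and the two models have different Bayes classes there. So the two probabilities of deviating on $x_\Delta$ add up to at least $1-\frac12\|P_{0,t}-P_{1,t}\|$. By Lemma 7,
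$$\bar R_0+\bar R_1\ \ge\ \frac{\eta\Delta}2\sum_{T/2\le t<T}\Big(1-\tfrac12\|P_{0,t}-P_{1,t}\|\Big)\ \ge\ \frac{\eta\Delta T}{10}-C(\bar R_0+\bar R_1)\log T .$$
Hence $\bar R_0+\bar R_1\ge c\Delta T/\log T$.

Neither the adversaries nor the constants depend on the rule. Averaging over the seed therefore extends the bound to randomized rules. This proves Theorem 1. When $I=[K]$, the construction does not depend on $T$ and all gaps are at least $\Delta$, which proves Corollary 1.

For Corollary 2, note that $2dK\le4d(K-1)<m_1$ when $d\ge6$. For general $\alpha$, embed model (2) in dimension $d-1$ by using the instances $(x,1)/\sqrt2$ and the vectors
$$u_i=\sqrt2\,\Big((1+\alpha)\theta_i,\ \frac{1+\alpha}K-\alpha\Big).$$
The label probabilities are unchanged, and the summands remain polynomial in $x$. Theorem 1 applies because $4d<(d-1)(d+2)/2-1$ for $d\ge8$. □

### 5.6 Proof of Theorem 2

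We use two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). Suppose that vectors $a_t\in\mathbb R^n$ with $|a_t|^2\le K$ are chosen adaptively. Suppose that the responses are $\theta^\top a_t$ plus conditionally 1-sub-Gaussian noise, with $|\theta|\le1$. Let $G_t=KI+\sum_{s\le t}a_sa_s^\top$, and let $\hat\theta_t$ be the ridge estimate. Then, with probability at least $1-1/T$,
$$|G_t^{1/2}(\hat\theta_t-\theta)|\le\sqrt{n\log(T(T+1))}+\sqrt K\quad\text{for all }t\le T .$$
Moreover, $\sum_{t\le T}a_t^\top G_{t-1}^{-1}a_t\le2n\log(T+1)$ always holds.

Take $n=(K-1)d$, $a_t=a(x_t,\hat y_t)$, and response $1-M_t-1/K$. For Algorithm 2, replace the vector and the response by zero when $\hat y_t=K$. On the event above, $|\hat\Delta_i-\theta_i^\top x_t|\le\epsilon_i$ for all classes and rounds. The complement of this event contributes at most one to the expected regret.

Algorithm 1 incurs regret at most $2\epsilon_{\hat y_t}$ on round $t$. By Cauchy–Schwarz, the total is at most $2\beta\sqrt{2nT\log(T+1)}$.

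Algorithm 2 has at most $2n\beta^2\log(T+1)/\tau^2$ rounds in which some class $i<K$ has width above $\tau$. On every other round, the scores of the classes $i<K$ are accurate to within $\tau$. The score of class $K$ is minus their sum, and is accurate to within $(K-1)\tau$. These rounds contribute at most $2K\tau T$ in total. Substituting $\tau$ gives the claim. □

## 6 Conclusions and open problems

Among learners that keep running sums, the state of Confidit is almost minimal. The fact that class probabilities add up to one saves one vector without affecting the regret exponent. It also saves one matrix, at the price of raising the exponent to $2/3$ when $K\ge3$. With any fewer sums, the regret is nearly linear.

The logarithm in Theorem 1 comes from the harmonic sum in Lemma 7, and we do not know whether it can be removed. Our adversary reacts to the learner's predictions, so the thresholds for oblivious or i.i.d. instances remain open. The constants in the lower bounds depend on $\Phi$, and explicit finite-horizon versions for specific sketches would be useful. Finally, we have not classified the statistics that attain the two thresholds.

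## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NIPS*.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., & Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39.

Clarkson, K., & Woodruff, D. (2009). Numerical linear algebra in the streaming model. In *STOC*.

Crammer, K., & Gentile, C. (2013). Multiclass classification with bandit feedback using adaptive regularization. *Machine Learning*, 90.

Dagan, Y., Kur, G., & Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. In *COLT*.

Erez, L., Cohen, A., Koren, T., Mansour, Y., & Moran, S. (2024). The real price of bandit information in multiclass classification. In *COLT*.

Foster, D. J., & Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. In *ICML*.

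Foster, D. J., Rakhlin, A., & Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. In *COLT*.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, 31.

Herzog, J., & Hibi, T. (2011). *Monomial ideals*. Springer.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Transactions of the American Mathematical Society*, 39.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15.

Macaulay, F. S. (1927). Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 26.

Sharan, V., Sidford, A., & Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In *STOC*.

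Shariff, R., & Sheffet, O. (2018). Differentially private contextual linear bandits. In *NeurIPS*.

Wang, Y., Hu, J., Chen, X., & Wang, L. (2020). Distributed bandit learning: near-optimal regret with efficient communication. In *ICLR*.
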